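# Exact Worst-Case Accuracy of Gaussian Belief Propagation on Graphs with Multiple Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopy belief propagation (LBP) approximates the marginal densities of a Gaussian distribution by passing messages on a graph. Nishiyama and Watanabe computed its error exactly for a single loop. In this paper, we allow arbitrary graphs. For walk-summable models, we show that their formula persists as a sharp inequality. We then determine the exact worst-case errors of the one-variable and two-variable marginals for every spectral radius and every shortest loop length. The optimal bound on underestimation of a variance extends beyond walk-summability.

## 1 Introduction

Belief propagation computes marginal distributions by local operations and is exact on trees. For a Gaussian distribution on a graph with loops, LBP returns the correct means when it converges, but generally not the correct variances [2]. Its accuracy is therefore a question about variances.

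Nishiyama and Watanabe [1] solved the single loop. They showed that the ratio of the true variance to the LBP variance is $(1+\epsilon)^{1/2}$ for an explicit parameter $\epsilon$, and deduced the Kullback–Leibler (KL) distances. For multiple loops, they gave the leading error term at weak coupling. The error has also been described through the computation tree [2] and as a sum over missing walks [3]. For walk-summable models with unit diagonal, spectral radius $\rho$ and girth $g$, Liu et al. [4] bounded the average absolute error by $\rho^g/(1-\rho)$, following a bound for determinants in [5]. Marelli et al. [6] bounded the error of distributed state estimation in terms of the loop-free depth. Recently, Y. Watanabe [7] related the fixed points of LBP to the spectra of matrices obtained by changing signs. To our knowledge, the exact worst-case error on graphs with multiple loops has not been determined.

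In this paper, we determine it. We first introduce a parameter that extends $\epsilon$ and controls the error on every graph. Next, we find the exact range of the variance ratio. A single frustrated loop turns out to be the worst of all graphs for overestimation. Underestimation can be much worse on multiple loops, and its exact extent depends on the parity of the loop length. We also treat two-variable marginals and models that are not walk-summable. None of the worst-case bounds depends on the dimension or the degrees.

Section 2 recalls Gaussian LBP, Section 3 states the results, and Section 4 concludes. The proofs, with the sources of their methods, are in the Appendix.

## 2 Belief Propagation

We recall the message equations in Section 2.1 and walk-sums in Section 2.2. Section 2.3 defines the measures of accuracy.

### 2.1 Gaussian Belief Propagation

Let $p(\mathbf x)\propto\exp(-\frac12\mathbf x^TS\mathbf x)$, where $S=(s_{ij})$ is positive definite, and put $\Sigma=S^{-1}$. The graph $G=(V,B)$ has an edge $\{ij\}$ when $i\ne j$ and $s_{ij}\neq0$. Its components can be treated separately. We write $\mathcal N_i$ for the set of neighbors of $i$. The fixed-point equations of LBP are

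$$
\lambda_{i\to j}=-\frac{s_{ij}^2}{\Lambda_{i\setminus j}},\qquad 
\Lambda_{i\setminus j}=s_{ii}+\sum_{k\in\mathcal N_i\setminus\{j\}}\lambda_{k\to i}. \tag{1}
$$

These are eqs. (7) of [1]. The approximate marginals $\tilde p_i$ and $\tilde p_{ij}$ have inverse variance and inverse covariance matrix

$$
\Lambda_i=s_{ii}+\sum_{k\in\mathcal N_i}\lambda_{k\to i},\qquad
\tilde S_{ij}=\begin{pmatrix}\Lambda_{i\setminus j}&s_{ij}\\ s_{ij}&\Lambda_{j\setminus i}\end{pmatrix}. \tag{2}
$$

A solution is *positive* if all $\Lambda_{i\setminus j}$ and $\Lambda_i$ are positive.

### 2.2 Walk-Summable Models

Let $R=(r_{ij})$ have zero diagonal and off-diagonal entries $r_{ij}=-s_{ij}/\sqrt{s_{ii}s_{jj}}$. Rescaling the variables turns $S$ into $I-R$. The model is *attractive* if all $r_{ij}\ge0$. It is *walk-summable* if the matrix $|R|=(|r_{ij}|)$ has spectral radius $\rho(|R|)<1$.

The weight of a walk is the product of the $r_{jk}$ along it. A walk is *reduced* if it has no segment $j,k,j$. Repeatedly replacing such segments by $j$ gives a unique reduced walk. We call a closed walk *contractible* if it reduces to length zero.

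We use the following result of Malioutov, Johnson and Willsky [3]. If $S=I-R$ is walk-summable, the iteration of (1) from $\lambda=0$ converges to a positive solution, and

$$
1/\Lambda_i=\text{the total weight of the contractible walks from } i \text{ to } i. \tag{3}
$$

In comparison, $\Sigma_{ij}$ is the total weight of all walks from $i$ to $j$. These sums converge absolutely. For walk-summable models we always mean this solution. A contractible walk uses each edge an even number of times, so its weight is positive and independent of the signs of the $r_{jk}$.

### 2.3 Measures of Accuracy

Let $t_i=\Lambda_i\Sigma_{ii}$ be the ratio of the true variance to the LBP variance. The KL distance and the symmetrized distance $\mathrm{SKL}(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$ are

$$
\mathrm{KL}(p_i\|\tilde p_i)=\tfrac12(t_i-1-\log t_i),\qquad 
\mathrm{SKL}(p_i,\tilde p_i)=\tfrac12(t_i+t_i^{-1}-2). \tag{4}
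$$

Write $\Sigma_A$ for the principal submatrix on $A\subset V$. The distances between $p_{ij}$ and $\tilde p_{ij}$ are the sums of the same expressions over the two eigenvalues of $\tilde S_{ij}\Sigma_{\{i,j\}}$. All these quantities are invariant under rescaling of the variables.

Let $\ell_i$ be the least positive length of a reduced walk from $i$ to $i$. For an edge $\{ij\}$, let $\ell_{ij}$ be the least positive length of a reduced walk that avoids this edge and has both ends in $\{i,j\}$. Either length is infinite if there is no such walk. If $G$ has girth $g$, then $\ell_i\ge g\ge3$ and $\ell_{ij}\ge g-1$.

## 3 Main Results

Section 3.1 bounds the error of an individual model. Section 3.2 gives the exact worst cases. Section 3.3 drops walk-summability.

### 3.1 On a Control Parameter for Arbitrary Graphs

Let $S$ be walk-summable. For $\sigma\in\{\pm1\}^B$, let $S^\sigma$ have the diagonal of $S$ and the off-diagonal entries $-\sigma_{jk}|s_{jk}|$. Let $\Sigma^\sigma$ be its inverse, and write $\Sigma^+$ when all signs are positive. LBP gives the same $\Lambda_i$ for all these models, whereas the true inverse variance $P_i(\sigma)=1/\Sigma^\sigma_{ii}$ varies. Denote its extreme values by $P_i^{\min}$ and $P_i^{\max}$, and put

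$$\epsilon_i=P_i^{\max}/P_i^{\min}-1 .$$

**Theorem 1.** *For every walk-summable model and every node $i$,*

$$
\sqrt{P_i^{\min}P_i^{\max}}\;\le\;\Lambda_i\;\le\;P_i^{\max}. \tag{5}
$$

*Consequently $(1+\epsilon_i)^{-1/2}\le t_i\le1+\epsilon_i$. If the model is attractive, then*

$$(1+\epsilon_i)^{1/2}\le t_i\le 1+\epsilon_i .$$

On a single loop of length $d$, changing one sign multiplies $\det S$ by $1+\epsilon$, where $\epsilon=(-1)^d4s_{12}\cdots s_{d1}/\det S$. It leaves the diagonal cofactors unchanged. Thus the formula $t_i=(1+\epsilon)^{1/2}$ of [1] says precisely that the left inequality in (5) is an equality. The right inequality is approached by two nodes joined by many paths (Section A.5). For attractive models on any graph, $\epsilon_i$ determines $\log t_i$ within a factor of two.

### 3.2 On the Graphs with a Given Loop Length

For $0<\rho<1$, define $\kappa,\eta>0$ and $\alpha_\ell$ by

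$$
\cosh\kappa=\frac1\rho,\qquad \cosh\eta=\frac1{\sqrt\rho},\qquad 
\alpha_{2m}=m\kappa,\qquad \alpha_{2m+1}=m\kappa+\eta .
$$

The following is our main theorem.

**Theorem 2.** *Let $\ell\ge3$. If $\rho(|R|)\le\rho$ and $\ell_i\ge\ell$, then*

$$
\tanh\frac{\ell\kappa}2\;\le\;t_i\;\le\;\coth^2\alpha_\ell . \tag{6}
$$

*Both bounds are optimal for every $\rho$ and $\ell$. The lower bound is attained on a single loop of length $\ell$. The upper bound is approached by attractive models of girth $\ell$.*

On a single loop of length $\ell$, the proof gives $t_i\le\coth(\ell\kappa/2)$. For even $\ell$, allowing multiple loops exactly squares this bound. For either parity, the worst ratio grows like $(1-\rho)^{-1}$ as $\rho\to1$, compared with $O((1-\rho)^{-1/2})$ on a single loop.

Two-variable marginals have the same upper bound but a different lower bound.

**Theorem 3.** *Let $\ell\ge2$. If $\rho(|R|)\le\rho$ and $\ell_{ij}\ge\ell$, then, in the positive semidefinite order,*

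$$
\Big(1-\frac1{\cosh\ell\kappa}\Big)\tilde S_{ij}^{-1}\;\preceq\;\Sigma_{\{i,j\}}\;\preceq\;\coth^2\alpha_\ell\;\tilde S_{ij}^{-1}. \tag{7}
$$

*Both constants are optimal for every $\rho$ and every $\ell\ge3$.*

These theorems give the worst-case distances.

**Corollary 1.** *Let $\ell\ge3$. Over all models with $\rho(|R|)\le\rho$ and $\ell_i\ge\ell$,*

$$
\sup\mathrm{KL}(p_i\|\tilde p_i)=\frac1{2\sinh^2\alpha_\ell}+\log\tanh\alpha_\ell,\qquad
\sup\mathrm{SKL}(p_i,\tilde p_i)=\frac2{\sinh^22\alpha_\ell}. \tag{8}
$$

*For two-variable marginals with $\ell_{ij}\ge\ell$, the suprema are exactly twice these values. Moreover, if $s_{ii}=1$ and $\ell_i\ge\ell$, then*

$$
\Big|\Sigma_{ii}-\frac1{\Lambda_i}\Big|\le\frac1{(1-\rho^2)\cosh^2\alpha_\ell}\le\frac{\min\{\rho^\ell,\,4e^{-\ell\kappa}\}}{1-\rho^2}. \tag{9}
$$

With $\ell=g$, the bound (9) holds at each node and is always smaller than the bound $\rho^g/(1-\rho)$ of [4]. It lowers the exponential rate from $\rho$ to $e^{-\kappa}=\rho/(1+\sqrt{1-\rho^2})$. The loop in Theorem 2 shows that this rate is optimal.

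### 3.3 On the Models That Are Not Walk-Summable

Put $J_\ell=[-\rho,\rho]$ for even $\ell$, and $J_\ell=(-\infty,\rho]$ for odd $\ell$.

**Theorem 4.** *Let $\ell_i\ge\ell\ge3$, and suppose that the eigenvalues of $R$ lie in $J_\ell$. Then every positive solution of (1) satisfies $t_i\le\coth^2\alpha_\ell$. The constant is optimal.*

For $\ell=3$, this applies to every non-diagonal positive definite $S$, with $\rho$ the largest eigenvalue of $R$. It gives

$$
\frac{\Sigma_{ii}-1/\Lambda_i}{\Sigma_{ii}}\le\frac{\rho^3}{\big(1+(1-\rho)\sqrt{1+\rho}\,\big)^2}.
$$

This is an optimal non-asymptotic counterpart of the third-order expansion in [1].

## 4 Conclusion and Future Works

We extended the single-loop formula for the LBP variance to a sharp inequality on arbitrary graphs. We also determined the worst-case variance ratios and KL distances for walk-summable models. Two questions remain open here. The graphs that approach the upper bounds have unbounded degrees, and we do not know the exact constants under a degree bound. Also, outside the walk-summable class we have bounded only the underestimation of variances.

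## Appendix: Proofs

### A.1 Proof of Theorem 1

We may assume that $S=I-R$.

*The left inequality.* The reduced walks from $i$ to $i$ form the fundamental group $\Gamma$ of the graph. This group is free, so every element other than the identity has infinite order.

An *excursion* is a walk of positive length from $i$ to $i$ with no intermediate visit to $i$. Let $\omega(\gamma)$ be the total absolute weight of the excursions that reduce to $\gamma\in\Gamma$. Reversal gives $\omega(\gamma)=\omega(\gamma^{-1})$. Every closed walk at $i$ is uniquely a sequence of excursions. Since $\Sigma^+_{ii}<\infty$, we have $\sum_\gamma\omega(\gamma)<1$.

Fix $\sigma$, and let $\chi(\gamma)$ be the product of its signs along $\gamma$. Reduction does not change the sign of a walk, so

$$P_i(\sigma)=1-\sum_\gamma\omega(\gamma)\chi(\gamma).$$

Hence $P:=P_i^{\min}=1/\Sigma_{ii}^+$, and $P_i(\sigma)=P+2b$ with $b=\sum_{\chi(\gamma)=-1}\omega(\gamma)$.

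Let $L_\gamma$ be left translation on the square-summable functions on $\Gamma$, and let $\delta$ be the indicator of the identity. Put $C_\gamma=(L_\gamma+L_\gamma^{-1})/2$ and

$$M=I-\sum_\gamma\omega(\gamma)L_\gamma=PI+\sum_\gamma\omega(\gamma)(I-C_\gamma).$$

The Neumann series and (3) give $\langle\delta,M^{-1}\delta\rangle=1/\Lambda_i$. Each $I-C_\gamma$ is positive semidefinite. If $b=0$, then $M\succeq PI$ gives $\Lambda_i\ge P=\sqrt{PP_i(\sigma)}$. If $b>0$, then

$$
M\succeq\sum_{\chi(\gamma)=-1}\frac{\omega(\gamma)}bM_\gamma,\qquad M_\gamma=PI+b(I-C_\gamma).
$$

Each $\gamma$ in this sum has infinite order. Therefore $\langle\delta,L_\gamma^k\delta\rangle=0$ for $k\ne0$, and the spectral measure of $L_\gamma$ at $\delta$ is uniform on the circle. It follows that

$$
\langle\delta,M_\gamma^{-1}\delta\rangle=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{P+b-b\cos\theta}=\frac1{\sqrt{P(P+2b)}}.
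$$

By the Cauchy–Schwarz inequality, $\langle f,M_\gamma f\rangle\ge\sqrt{P(P+2b)}\,\langle f,\delta\rangle^2$ for every real $f$. Averaging over $\gamma$ gives the same inequality for $M$. Taking $f=M^{-1}\delta$ yields $\Lambda_i\ge\sqrt{PP_i(\sigma)}$. Now maximize over $\sigma$.

*The right inequality.* We use the random-sign identity of Godsil and Gutman [8] and the recursion behind Godsil's path tree [9]. For $W\subset V$, let $\mu(W)>0$ be the average of $\det S^\sigma_W$ over all $\sigma$, with $\mu(\emptyset)=1$. Only permutations made of fixed points and transpositions survive the averaging. Thus, for $v\in W$,

$$\mu(W)=\mu(W-v)-\sum_{k\in\mathcal N_v\cap W}r_{kv}^2\,\mu(W-v-k).$$

The ratio $Q(W,v)=\mu(W)/\mu(W-v)$ therefore satisfies

$$Q(W,v)=1-\sum_{k\in\mathcal N_v\cap W}\frac{r_{kv}^2}{Q(W-v,k)}.$$

We claim that $Q(W,v)\ge1+\sum_{k\in\mathcal N_v\cap W}\lambda_{k\to v}$. This is clear when $|W|=1$. Since messages are negative, the claim for $W-v$ implies $Q(W-v,k)\ge\Lambda_{k\setminus v}>0$. The recursion and (1) then give the claim for $W$.

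In particular, $Q(V,i)\ge\Lambda_i$. But $Q(V,i)$ is an average of the $P_i(\sigma)$ with positive weights proportional to $\det S^\sigma_{V-i}$. This proves (5).

The remaining assertions follow from $t_i=\Lambda_i/P_i(\sigma)$, where $\sigma$ is the sign pattern of $R$. ∎

### A.2 Three Lemmas

Let $T_m$ and $U_m$ be the Chebyshev polynomials of the first and second kinds. The even case of Lemma 1 and the polynomial in Lemma 3 come from the classical error estimate for conjugate gradients and Gauss quadrature [10, 11]. The odd case of Lemma 1 is designed to exploit the absence of odd closed walks on a tree. We write $\operatorname{Ev}f(x)=(f(x)+f(-x))/2$.

**Lemma 1.** *For $\ell\ge2$ there are real polynomials $u,w$ with $\deg w\le\ell-1$ and $\operatorname{Ev}u=\operatorname{Ev}w$ such that*

$$u(x)\le\frac1{1-x}\quad(x<1),\qquad w(x)\ge\frac{\tanh^2\alpha_\ell}{1-x}\quad(x\in J_\ell).$$

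*Proof.* Write $\alpha=\alpha_\ell$ and $z=x/\rho$. For $\ell=2m$, take

$$u=w=\frac{1-T_m(z)^2/\cosh^2\alpha}{1-x}.$$

This is a polynomial because $T_m(1/\rho)=\cosh\alpha$. The bound on $u$ is immediate, and the bound on $w$ follows from $|T_m|\le1$ on $[-1,1]$.

For $\ell=2m+1$, put $h=\sqrt{1+\rho}$, $T=T_m(z)$, $U=U_{m-1}(z)$ and

$$\xi=hzT-(1-z^2)U,\qquad \zeta=hT+(1+z)U .$$

The polynomial $\xi^2$ is even. Since $hT+zU$ and $U$ have opposite parities,

$$\operatorname{Ev}[(1+\rho z)(1-z)\zeta^2]=(1-\rho z^2)\big((hT+zU)^2+U^2\big)-2(1-\rho)zU(hT+zU).$$

On adding $\rho\xi^2$, the terms in $TU$ cancel, and we obtain

$$
\rho\xi^2+\operatorname{Ev}[(1+\rho z)(1-z)\zeta^2]=(1+\rho)\big(T^2+(1-z^2)U^2\big)=1+\rho. \tag{10}
$$

At $x=1$ we have $z=\cosh\kappa$, $T=\cosh m\kappa$ and $U=\sinh m\kappa/\sinh\kappa$. Using $\tanh\eta=\sqrt{1-\rho}$ and $\tanh\kappa=h\tanh\eta$, we find at this point

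$$\xi=\frac{h\cosh\alpha}{\sqrt\rho},\qquad \zeta=\frac{h\sinh\alpha}{\sinh\eta},\qquad 1-z=-\sinh^2\eta .$$

Define the following polynomials in $x$:

$$f=\frac{\rho\xi^2}{h^2\cosh^2\alpha},\qquad v=\frac{(1-z)\zeta^2}{h^2\cosh^2\alpha}.$$

Then $f(1)=1$ and $v(1)=-\tanh^2\alpha$. Hence

$$u=\frac{1-f}{1-x},\qquad w=\frac{\tanh^2\alpha+v}{1-x}$$

are polynomials, and $\deg w\le2m$. The required inequalities hold because $f\ge0$ everywhere and $v\ge0$ for $x\le\rho$. Finally, (10) gives

$$(1-x^2)\operatorname{Ev}w=\tanh^2\alpha+\operatorname{Ev}[(1+x)v]=1-f=(1-x^2)\operatorname{Ev}u.\qquad∎$$

Call $A\subset V$ *$\ell$-separated* if every reduced walk of positive length with both ends in $A$ has length at least $\ell$. Then every walk of length less than $\ell$ with both ends in $A$ is closed and contractible.

Put $n=\lfloor(\ell-1)/2\rfloor$. The reduced walks from a node $a$ of length at most $n$ form the computation tree of depth $n$, whose root we denote by $o$. Let $S^{(a)}$ be the matrix on this tree with diagonal and edge entries copied from $S$.

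**Lemma 2.** *Suppose that the eigenvalues of $R$ lie in $J_\ell$, that $A$ is $\ell$-separated, and that $S^{(a)}\succ0$ for all $a\in A$. Then*

$$\tanh^2\alpha_\ell\;\Sigma_A\preceq\operatorname{diag}\big(((S^{(a)})^{-1})_{oo}\big)_{a\in A}.$$

*Proof.* Rescale so that $S=I-R$ and $S^{(a)}=I-R^{(a)}$. Lemma 1 gives $\tanh^2\alpha_\ell\,\Sigma\preceq w(R)$. Since $\deg w<\ell$, the matrix $w(R)_A$ is diagonal.

Closed walks at $a$ of length less than $\ell$ are contractible, so they correspond bijectively to closed walks at $o$ of the same length and weight. A tree has no odd closed walks, and the eigenvalues of $R^{(a)}$ are less than $1$. Therefore

$$w(R)_{aa}=w(R^{(a)})_{oo}=u(R^{(a)})_{oo}\le\big((I-R^{(a)})^{-1}\big)_{oo}.\qquad∎$$

From now on, put $q=1/\cosh\ell\kappa$.

**Lemma 3.** *Suppose that $\rho(|R|)\le\rho$ and that $A$ is $\ell$-separated. For every $\sigma$ and every vector $\mathbf x$ supported on $A$,*

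$$(1-q)\,|\mathbf x|^T\Sigma^+|\mathbf x|\le(1+q)\,\mathbf x^T\Sigma^\sigma\mathbf x ,$$

*where $|\mathbf x|$ is taken entrywise.*

*Proof.* Rescale so that $S^\sigma=I-R^\sigma$. The eigenvalues of $R^\sigma$ lie in $[-\rho,\rho]$. The polynomial $\pi(y)=(1-qT_\ell(y/\rho))/(1-y)$ has degree $\ell-1$, and it lies between $(1-q)/(1-y)$ and $(1+q)/(1-y)$ on this interval. Thus

$$(1-q)\Sigma^\sigma\preceq\pi(R^\sigma)\preceq(1+q)\Sigma^\sigma .$$

Only contractible walks contribute to $\pi(R^\sigma)_A$, so this matrix is diagonal and independent of $\sigma$. Hence $|\mathbf x|^T\pi(|R|)|\mathbf x|=\mathbf x^T\pi(R^\sigma)\mathbf x$, and the claim follows. ∎

### A.3 The Inequalities in Theorems 2 and 4

Take a positive solution of (1). At each vertex of depth $n$ in the computation tree of $i$, add to the diagonal of $S^{(i)}$ the incoming messages along the edges omitted by the truncation. These messages are negative.

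Now eliminate the vertices from the leaves toward the root. By (1), the pivots are numbers $\Lambda_{k\setminus j}$, followed by $\Lambda_i$ at the root. The modified matrix is therefore positive definite, and the root entry of its inverse is $1/\Lambda_i$. Since $S^{(i)}$ dominates the modified matrix,

$$S^{(i)}\succ0,\qquad ((S^{(i)})^{-1})_{oo}\le1/\Lambda_i. \tag{11}$$

Lemma 2 with $A=\{i\}$ gives the inequality of Theorem 4. The upper bound in (6) is a special case.

If $\rho(|R|)\le\rho$, Lemma 3 with $A=\{i\}$ gives

$$1+\epsilon_i\le\frac{1+q}{1-q}=\coth^2\frac{\ell\kappa}2 . \tag{12}$$

Together with Theorem 1, this proves the lower bound in (6). ∎

### A.4 The Inequalities in Theorem 3

We use an explicit form of pairwise normalizability [3]. Assume that $G$ is connected, and let $\psi>0$ be a Perron vector of $|R|$, with eigenvalue $\rho_0\le\rho$. Put $c_{jk}=|r_{jk}|\psi_j\psi_k/\rho_0$, so that $\sum_kc_{jk}=\psi_j^2$. After rescaling to make $s_{jj}=\psi_j^2$, we have

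$$
\mathbf x^TS\mathbf x=\sum_{\{jk\}\in B}c_{jk}\big(x_j^2+x_k^2-2\rho_0\sigma_{jk}x_jx_k\big), \tag{13}
$$

where $\sigma_{jk}$ is the sign of $r_{jk}$. Conversely, on any graph without isolated nodes, positive $c_{jk}$ in (13) define a model with $\rho(|R|)=\rho_0$. Indeed, $(\sqrt{s_{jj}})_j$ is then a positive eigenvector of $|R|$ with this eigenvalue.

In terms of $Y_{j\to k}=c_{jk}+\lambda_{j\to k}$, eqs. (1) and (2) become

$$
Y_{j\to k}=F_{c_{jk}}\Big(\sum_{v\in\mathcal N_j\setminus\{k\}}Y_{v\to j}\Big),\qquad 
F_c(y)=c-\frac{\rho_0^2c^2}{c+y},\qquad \Lambda_k=\sum_{j\in\mathcal N_k}Y_{j\to k}. \tag{14}
$$

The iteration starts at $Y_{j\to k}=c_{jk}$. The function $F_c$ is increasing and maps $[0,\infty)$ into $[(1-\rho_0^2)c,c]$. By induction on the iterations, $(1-\rho_0^2)c_{jk}\le Y_{j\to k}\le c_{jk}$. The same induction shows that deleting a term of (13) cannot increase any remaining message $Y$.

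Let $E\succ0$ be the $2\times2$ matrix of the term $\{ij\}$ in (13). Delete this term and any node that becomes isolated, and mark the resulting model by primes. Let $A$ consist of those of $i,j$ that remain. If $A$ is empty, $G$ is a single edge and LBP is exact. Otherwise $\rho(|R'|)=\rho_0$, and $A$ is $\ell$-separated in $G'$.

Put $K=(\Sigma'_A)^{-1}$ and $D=\operatorname{diag}(D_a)_{a\in A}$, where $D_a>0$ is the sum of the original messages $Y$ into $a$ along edges other than $\{ij\}$. Padding $K$ and $D$ by zeros at a deleted node, we obtain from Schur complementation and (2)

$$(\Sigma_{\{i,j\}})^{-1}=E+K,\qquad \tilde S_{ij}=E+D. \tag{15}$$

Since $n<\ell$, no non-root vertex of the depth-$n$ computation tree of $a\in A$ in $G'$ is a copy of $i$ or $j$. The elimination that proved (11) therefore applies to $S'^{(a)}$ with the original messages, and its last pivot is $D_a$. Thus $S'^{(a)}\succ0$, and the root entry of its inverse is at most $1/D_a$. Lemma 2 gives

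$$K\succeq\tanh^2\alpha_\ell\,D.$$

For the other direction, let $\mathbf x$ be supported on $A$. A walk in $G'$ from $a$ to $b$ of weight $\phi$ contributes $x_ax_b\phi+|x_ax_b\phi|\ge0$ to $\mathbf x^T\Sigma'\mathbf x+|\mathbf x|^T\Sigma'^+|\mathbf x|$. We apply Lemma 3, keep only the contractible walks, and use $\Lambda'_a\le D_a$:

$$
\frac2{1-q}\,\mathbf x^T\Sigma'\mathbf x\ge\mathbf x^T\Sigma'\mathbf x+|\mathbf x|^T\Sigma'^+|\mathbf x|\ge2\sum_{a\in A}\frac{x_a^2}{\Lambda'_a}\ge2\sum_{a\in A}\frac{x_a^2}{D_a}.
$$

Hence $K\preceq D/(1-q)$. Since $E\succ0$, the two bounds on $K$ and (15) give

$$\tanh^2\alpha_\ell\,\tilde S_{ij}\preceq(\Sigma_{\{i,j\}})^{-1}\preceq\frac{\tilde S_{ij}}{1-q}.$$

Inversion proves (7). ∎

### A.5 Optimality

All examples have the form (13) with $\rho_0=\rho$. Unless stated otherwise, $c_{jk}=\sigma_{jk}=1$. Put $\tau=\tanh\kappa=\sqrt{1-\rho^2}$. The map $F(y)=F_1(y)=(y+\tau^2)/(y+1)$ is the familiar admittance transformation of a uniform transmission line. It satisfies $F(\infty)=\tau\coth\kappa$ and

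$$F(\tau\tanh\beta)=\tau\tanh(\beta+\kappa),\qquad F(\tau\coth\beta)=\tau\coth(\beta+\kappa).$$

We write $F^m$ for its $m$-th iterate. We also use

$$
\frac1{\Sigma_{ii}}=\min_{x_i=1}\mathbf x^TS\mathbf x,\qquad F(y)=\min_z\,(1+z^2-2\rho z+yz^2). \tag{16}
$$

*The lower bound in (6).* Take the loop $0,1,\dots,\ell-1$ with $i=0$ and $\sigma_{\ell-1,0}=-1$. All messages equal the positive fixed point $\tau$ of $F$, so $\Lambda_0=2\tau$. The vector

$$x_k=\frac{\sinh((\ell/2-k)\kappa)}{\sinh(\ell\kappa/2)}$$

has $x_0=1$ and $(S\mathbf x)_k=0$ for $k\ne0$. Therefore $1/\Sigma_{00}=(S\mathbf x)_0=2-2\rho x_1=2\tau\coth(\ell\kappa/2)$, and $t_0=\tanh(\ell\kappa/2)$.

*The upper bound in (6) for $\ell=2m$.* Join $i$ to a second node by $N$ internally disjoint paths of length $m$. Restricting (16) to vectors that depend only on the distance from $i$ gives

$$1/\Sigma_{ii}\le NF^m(0)=N\tau\tanh m\kappa .$$

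Every message into the second node is at least $\tau^2$. Hence, as $N\to\infty$,

$$\Lambda_i/N\ge F^m\big((N-1)\tau^2\big)\to\tau\coth m\kappa .$$

With (6), this gives $t_i\to\coth^2\alpha_\ell$. By (12) and Theorem 1, also $\Lambda_i/P_i^{\max}=t_i/(1+\epsilon_i)\to1$, as claimed in Section 3.1.

*The upper bound in (6) for $\ell=2m+1$.* For every $N\ge3$ there is a finite $N$-regular graph $H$ of girth at least $\ell$ [12]. Let $\nu$ be its number of nodes. Give its edges $c_{jk}=h/N$, where $h=\sqrt{1+\rho}=\tau\coth\eta$. Join a new node $i$ to each node of $H$ by a separate path of length $m$. The resulting graph has girth $\ell$.

If $\mathbf x$ equals $z$ on $H$, the edges of $H$ contribute $\nu(1-\rho)hz^2=\nu\tau\tanh\eta\cdot z^2$ to (13). The same restriction of (16) as before gives

$$1/\Sigma_{ii}\le\nu F^m(\tau\tanh\eta)=\nu\tau\tanh\alpha_\ell .$$

Every node of $H$ receives a message of at least $\tau^2$ from its path. By (14), each message along an edge of $H$ is then at least $h/N-h^2/(N\tau)^2$. Consequently, as $N\to\infty$,

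$$\Lambda_i/\nu\ge F^m\Big(h-\frac{h^2}{N\tau^2}\Big)\to F^m(\tau\coth\eta)=\tau\coth\alpha_\ell .$$

Thus $t_i\to\coth^2\alpha_\ell$. This completes Theorems 2 and 4.

*The constants in (7).* Let $c_{ij}\to0$ with the other coefficients fixed, where neither $i$ nor $j$ is a leaf. The series (3) converges uniformly, because walks of length $k$ contribute at most $\rho^k$. Also $0\le\Lambda_{i\setminus j}-\Lambda_i\le s_{ij}^2/\Lambda_j$. In the notation of Section A.4, it follows that

$$\tilde S_{ij}\Sigma_{\{i,j\}}\to\operatorname{diag}(\Lambda_i',\Lambda_j')\,\Sigma'_{\{i,j\}} .$$

First let $G'$ be a path of length $\ell$ from $i$ to $j$, on which LBP is exact. The vector $x_k=\cosh((\ell-k)\kappa)/\cosh\ell\kappa$ satisfies $(S'\mathbf x)_k=0$ for $1\le k\le\ell$. Hence $\Sigma'_{ij}/\Sigma'_{ii}=q$, and by symmetry the limiting eigenvalues are $1\pm q$. So the lower constant is optimal.

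Next let $G'$ consist of two copies of an example for the upper bound in (6), with distinguished nodes $i$ and $j$. Both limiting eigenvalues equal the ratio $t_i$ of that example. Thus both can be made arbitrarily close to $\coth^2\alpha_\ell$. This completes Theorem 3. ∎

### A.6 Proof of Corollary 1

We first check that $\cosh^2\alpha_\ell\le\cosh\ell\kappa$. This is clear for even $\ell$. For $\ell=2m+1$, the inequalities $\tanh\eta\le\tau\le1$ give

$$\cosh^2\alpha_\ell=\cosh\kappa\,(\cosh m\kappa+\tanh\eta\sinh m\kappa)^2\le\cosh\kappa\,(\cosh2m\kappa+\tau\sinh2m\kappa)=\cosh\ell\kappa .$$

It follows that

$$\tanh^2\alpha_\ell\le1-q\le\sqrt{\frac{1-q}{1+q}}=\tanh\frac{\ell\kappa}2 .$$

With $C=\coth^2\alpha_\ell$, all ratios in Theorems 2 and 3 therefore lie in $[1/C,C]$. Both functions in (4) attain their maximum over this interval at $C$; for the KL distance, use $C-1/C\ge2\log C$. The examples of Section A.5 approach $C$, with both eigenvalues doing so in the two-variable case. Substitution proves (8) and the assertion about pairs.

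For (9), rescale to unit diagonal. By (3), $\Sigma_{ii}-1/\Lambda_i$ is the total weight of the non-contractible closed walks at $i$. Taking absolute values and applying (6) to the attractive model gives

$$\Big|\Sigma_{ii}-\frac1{\Lambda_i}\Big|\le\Sigma^+_{ii}-\frac1{\Lambda_i}\le\frac{\Sigma^+_{ii}}{\cosh^2\alpha_\ell}.$$

Since $1/(1-x)\le(1+x)/(1-\rho^2)$ on $[-\rho,\rho]$ and $r_{ii}=0$, we have $\Sigma_{ii}^+\le1/(1-\rho^2)$. The inequality $\cosh(a+b)\ge\cosh a\cosh b$ for $a,b\ge0$ gives $\cosh^2\alpha_\ell\ge\rho^{-\ell}$. Finally, $\cosh^2\eta=\cosh\kappa\ge\cosh^2(\kappa/2)$ gives $\alpha_\ell\ge\ell\kappa/2$, and so $\cosh^2\alpha_\ell\ge e^{\ell\kappa}/4$. ∎
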